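# Approximation with a Frozen SiLU Cell: Optimal Rates and a Sharp Threshold for Universality

Claude

*Autonomous unpublished manuscript*

## Abstract

Four SiLU neurons at scale $h$ multiply two numbers with an error of order $h^2$. Iterating them gives a recurrent network whose states imitate $1,x,x^2,\dots$. We ask what linear combinations of these states can approximate when $h$ is frozen instead of being sent to zero. For every $h\in(0,1]$ we find an explicit $B_h>1$ such that the states span a dense subspace of $C([-B,B])$ if and only if $B<B_h$. Below this threshold, the frozen network attains the optimal linear rates for Sobolev functions and exponential rates for analytic functions. From the threshold on, the closed span has infinite codimension. The transition is governed by the zeros of the Dirichlet series $\sum_{j\ge0}\binom{2j}{j}4^{-j}(2j+1)^{-s}$, which determine a critical exponent independent of $h$.

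## 1 Introduction

Many approximation theorems for neural networks first build an approximate multiplication and then assemble polynomials from it. The multiplication block has to be improved whenever the target accuracy increases. It becomes larger in the constructions of Yarotsky [16] for ReLU, of Tang and Townsend [13] for GELU, and of Huang and Zhang [9] for a specially designed activation. With smooth activations one can instead shrink the step of a finite difference, as Mhaskar does [10], but the weights then diverge.

Networks that reuse one block have also been studied. Zhang, Lu and Zhao [17] compose a ReLU block of fixed size, whose weights depend on the target and on the accuracy. Abadie, Hutter and Bölcskei [1] remove the dependence on the accuracy: each continuous function is approximated by the time evolution of a recurrent ReLU network built for it.

Ayena [3] multiplies with four SiLU neurons and observes that this block, used as a recurrent cell, outputs approximations of the successive monomials. Remark 2 of that paper proposes to fit only a linear combination of these outputs. Its error bounds, however, require the scale $h=\beta^k$ of the cell to tend to zero.

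We study whether this tuning is needed. **If the cell is fixed once, for all targets and all accuracies, do its states still approximate every continuous function?** A direct perturbation of the Weierstrass theorem gives no answer, since the fixed errors of the states are multiplied by polynomial coefficients that may grow exponentially. To our knowledge, neither the question nor the threshold that answers it has been considered before.

Section 2 defines the network. Section 3 contains the following results.

- Theorem 1 represents the states exactly as averages of monomials, with weights independent of time.
- Theorems 2 and 3 show that for $B<B_h$ a single isomorphism turns approximation by the states into approximation by polynomials. This gives density and optimal rates.
- Corollary 1 reaches the Sobolev complexity $\mathcal O(\varepsilon^{-d/\nu})$ of [3, Theorem 8], for smoothness $\nu$ in dimension $d$, with the cell frozen.
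- Theorem 4 shows that density fails for all $B\ge B_h$, including $B=B_h$. Almost all monomials are then out of reach.
- Theorem 5 shows that density in $L^2$ still holds at $B=B_h$, and Theorem 6 gives an explicit function that cannot be approximated when $B>B_h$.
- Theorem 7 determines the exponent at which the isomorphism degenerates as $B\uparrow B_h$.

Section 4 discusses the parameters and the limits of these results.

Several ideas in the proofs are classical. We use Koenigs' linearization and Fatou's change of variable at a neutral fixed point [11]. Comparing perturbed powers with exact powers through an isomorphism comes from the theory of Pincherle bases [2]. The link between dilation systems and Dirichlet series is due to Wintner [15] and Beurling; see Hedenmalm, Lindqvist and Seip [7]. We locate zeros by twisting a Dirichlet series, following Davenport and Heilbronn [4].

## 2 Definition of the recurrent network and uniform approximation

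**Definition.** Let $\mathrm{SiLU}(t)=t/(1+e^{-t})$ and

$$g(t)=\mathrm{SiLU}(t)+\mathrm{SiLU}(-t)=t\tanh(t/2).$$

Fix $h\in(0,1]$. The *cell* is the four-neuron network

$$M(x,y)=\frac{g(h(x+y))-g(h(x-y))}{2h^2}=\frac{x\sinh hy+y\sinh hx}{h(\cosh hx+\cosh hy)}. \tag{1}$$

Its *states* are

$$P_0(x)=1,\qquad P_{m+1}(x)=M(x,P_m(x)).$$

This is the network of [3, Corollary 1] with $h=\beta^k$ and the shift $a=0$ used in the examples there. We have $P_m(-x)=(-1)^mP_m(x)$, and $P_m(x)\to x^m$ as $h\to0$ for each fixed $m$.

Set $V_N=\operatorname{span}(P_0,\dots,P_N)$ and $V=\bigcup_NV_N$. For $f\in C([-B,B])$, let

$$e_N(f)=\inf_{v\in V_N}\ \sup_{|x|\le B}|f(x)-v(x)|.$$

The map $y\mapsto M(x,y)$ fixes $0$, and its slope there is

$$\lambda(x)=\frac{g'(hx)}h=\frac{hx+\sinh hx}{h(1+\cosh hx)}.$$

The *threshold* $B_h$ is the smallest positive solution of $\lambda(B_h)=1$.

**Convention.** The index $n$ always runs over positive odd integers. Positive constants $c,C$ may change from line to line and may depend on $h$. The notation $X\asymp Y$ means $cY\le X\le CY$.

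## 3 Theoretical results: Approximation by the states of a frozen cell

### 3.1 The building block: A positivity property of the cell

The following lemma collects what we need from SiLU. Its main point is (iii).

**Lemma 1.** *Let $u_0=\operatorname{arcosh}2$.*

*(i) We have $1<B_h<u_0/h$, $\lambda(1)>2/3$, and $\lambda'>0$ on $[-u_0/h,u_0/h]$. The threshold increases with $h$, and $B_h=1+h^2/6+\mathcal O(h^4)$ as $h\to0$.*

*Moreover $M(x,y)=\lambda(x)F_x(y)$, where $F_x(y)$ is real-analytic in $(x,y)$, even in $x$ and odd in $y$, with $F_x'(0)=1$ and $F_0=\lambda$. For $|x|\le u_0/h$ the following hold.*

*(ii) $F_x'>0$ on $[-1,1]$.*

*(iii) The inverse function $G_x=F_x^{-1}$ has nonnegative Taylor coefficients at $0$.*

*(iv) $F_x(y)/y$ is holomorphic and has no zero in $|y|<\pi/2$. Uniformly in $x$,*

$$F_x(y)^{-2}=y^{-2}+\kappa(x)+\mathcal O(|y|^2)\qquad(y\in\mathbb C,\ 0<|y|\le1), \tag{2}$$

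$$c\le F_x(y)^{-2}-y^{-2}\le C\qquad(0<y\le1). \tag{3}$$

*In particular $\kappa(x)\asymp1$, and $|F_x(y)|<|y|$ for real $y$ with $0<|y|\le1$.*

*Proof.* On $[0,u_0]$, the function

$$g''(u)=\frac{2-g(u)}{1+\cosh u}$$

is positive and strictly decreasing, with $g''(0)=1$. Since $u_0>1.3$, we have $g'(u_0)=(u_0+\sqrt3)/3>1$. So $g'(u_h)=h$ has a unique solution $u_h\in(0,u_0)$, and $B_h=u_h/g'(u_h)$.

By strict concavity of $g'$, this ratio exceeds $1$ and increases with $h$. Concavity also gives $\lambda(1)=g'(h)/h\ge g'(1)>2/3$. The expansion of $B_h$ follows from $g'(u)=u-u^3/6+\mathcal O(u^5)$. This proves (i).

Put $u=hx$, $v=hy$ and $\alpha=\sinh u/(u+\sinh u)\in[\frac12,1)$, with $\alpha=\frac12$ at $u=0$. By (1),

$$F_x(y)=\frac{1+\cosh u}{h}\cdot\frac{(1-\alpha)\sinh v+\alpha v}{\cosh u+\cosh v}.$$

Its derivative in $y$ has the sign of

$$(1-\alpha)(1+\cosh u\cosh v)+\alpha(\cosh u+\cosh v-v\sinh v),$$

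which is positive for $|v|\le1$. This proves (ii).

Now let $\xi=\tanh(v/2)$ and $\theta=(\cosh u-1)/(\cosh u+1)\in[0,\frac13]$. Then

$$F_x(y)=\frac2h\cdot\frac{(1-\alpha)\xi+\alpha(1-\xi^2)\operatorname{artanh}\xi}{1-\theta\xi^2}=\frac2h\bigl(\xi-\Theta(\xi)\bigr),$$

where

$$\Theta(\xi)=\frac{1}{1-\theta\xi^2}\Bigl[\Bigl(\frac{2\alpha}3-\theta\Bigr)\xi^3+\sum_{j\ge2}\frac{2\alpha}{4j^2-1}\,\xi^{2j+1}\Bigr].$$

Because $2\alpha/3\ge1/3\ge\theta$, the series $\Theta$ has nonnegative coefficients. The equation $F_x(y)=w$ reads $\xi=hw/2+\Theta(\xi)$. Solving it recursively shows that $\xi$ is a series in $w$ with nonnegative coefficients. The same then holds for $y=\frac2h\operatorname{artanh}\xi$, which proves (iii).

Since $F_x>0$ on $(0,\infty)$, we have $\Theta(\xi)<\xi$ on $(0,1)$. For complex $y$ with $0<|y|<\pi/2$, we have $0<|\xi|\le\tan(|v|/2)<1$, and hence $|\Theta(\xi)|\le\Theta(|\xi|)<|\xi|$. So $F_x(y)/y$ is holomorphic and has no zero in this disc.

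Cauchy's estimates for the even function $(y/F_x(y))^2$ give (2) and the upper bound in (3). For the lower bound, use $F_x(y)\le\frac2h\tanh\frac{hy}2$ and the fact that $\coth^2t-t^{-2}$ is positive, with limit $2/3$ at $0$. ∎

### 3.2 The states as averages of monomials

By Lemma 1, $z=\lambda(x)$ is an analytic change of variable from $[-B_h,B_h]$ onto $[-1,1]$. In this variable, the error accumulated by the cell has an exact description.

**Theorem 1.** *There are even real-analytic functions $c_n\ge0$ on $(-1,1)$, with $\sum_nc_n=1$, $c_1>0$ and $c_1(0)=\lambda(1)$, such that*

$$P_m(x)=\sum_nc_n(z)\,z^{nm}\qquad(m\ge0,\ |x|<B_h,\ z=\lambda(x)). \tag{4}$$

*For each $r<1$ there are $R>1$ and a complex neighborhood of $[-r,r]$ on which all $c_n$ are holomorphic and satisfy $|c_n|\le CR^{-n}$.*

*Proof.* For $|x|<B_h$ and $y\in[-1,1]$, let $y_0=y$ and $y_{m+1}=M(x,y_m)$. Then $|y_m|\le|z|^m$. Define the Koenigs function

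$$\varphi_x(y)=y\prod_{m\ge0}\frac{F_x(y_m)}{y_m},$$

where a factor equals $1$ if $y_m=0$.

Near any such $(x,y)$, all complex orbits enter, after a fixed number of steps, a small disc on which they contract geometrically to $0$. The factors are $1+\mathcal O(y_m^2)$, so the product is jointly analytic. It is even in $x$ and odd in $y$.

For $z\ne0$ the partial products equal $z^{-m}y_m$, while $\varphi_0=F_0$. Therefore

$$\varphi_x(M(x,y))=z\varphi_x(y),\qquad\varphi_x'(y)=\prod_{m\ge0}F_x'(y_m)>0.$$

Put $c_1=\varphi_x(1)$ and $\Psi_x(t)=\varphi_x^{-1}(c_1t)$. The function $\Psi$ is analytic near $(-B_h,B_h)\times[-1,1]$ and satisfies

$$\Psi_x(1)=1,\qquad\Psi_x(zt)=zF_x(\Psi_x(t)). \tag{5}$$

In particular $P_m(x)=\Psi_x(z^m)$. Let $\sum_nc_n(z)t^n$ be the Taylor series of $\Psi_x$ at $0$.

For $0<z<1$, rewrite (5) as $\Psi_x(t)=G_x(\Psi_x(zt)/z)$ and compare coefficients. By Lemma 1(iii), for $n\ge3$ the number $(1-z^{n-1})c_n$ is a polynomial with nonnegative coefficients in $c_1,\dots,c_{n-2}$. Hence $c_n\ge0$ by induction. Evenness and continuity extend this to all $z\in(-1,1)$.

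Given $r<1$, choose $R_0>1$ such that $\Psi$ is analytic near the real set $\{|z|\le r,\ 0\le t\le R_0\}$. By Pringsheim's theorem, a power series with nonnegative coefficients is singular at the positive point of its circle of convergence. Our series therefore converges to $\Psi_x$ on $[-R_0,R_0]$. This gives (4), $\sum_nc_n=1$, and $c_n\le CR_0^{-n}$ on $[-r,r]$.

Joint analyticity near $t=0$ gives $|c_n|\le C^n$ on a fixed complex neighborhood of $[-r,r]$. The two-constants theorem interpolates between these two bounds. For any $R\in(1,R_0)$ it yields $|c_n|\le CR^{-n}$ on a smaller neighborhood. ∎

### 3.3 Approximation of continuous functions below the threshold

Fix $0<B<B_h$ and let $r=\lambda(B)<1$. Formula (4) suggests the operator

$$T_B:C([-r,r])\to C([-B,B]),\qquad(T_Bp)(x)=\sum_nc_n(z)\,p(z^n).$$

It has norm $1$ and sends $z^m$ to $P_m$. Write $E_N(p)$ for the error of best uniform approximation of $p$ on $[-r,r]$ by polynomials of degree at most $N$.

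**Theorem 2.** *For $0<B<B_h$, the operator $T_B$ is an isomorphism. For each integer $\nu\ge1$ it is also an isomorphism between the corresponding spaces $W^{\nu,\infty}$. Consequently*

$$\|T_B^{-1}\|^{-1}\,E_N(T_B^{-1}f)\le e_N(f)\le E_N(T_B^{-1}f) \tag{6}$$

*for all $f\in C([-B,B])$ and all $N$, and $V$ is dense in $C([-B,B])$.*

*Proof.* Set

$$b_n=\frac{c_n}{c_1},\qquad(Kp)(z)=\sum_{n\ge3}b_n(z)p(z^n).$$

Then $T_Bp=[c_1\cdot(I+K)p]\circ\lambda$, so it suffices to invert $I+K$.

We have $\sum_{n\ge3}b_n(0)=1/\lambda(1)-1<1/2$. By Theorem 1, there is $\delta\in(0,\min(r,\frac12)]$ such that

$$\sum_{n\ge3}|b_n(z)|\le\tfrac12\qquad(z\in\mathbb C,\ |z|\le\delta). \tag{7}$$

For $0<\rho\le r$, let $X_\rho=C([-\rho,\rho])$ if $\nu=0$, and $X_\rho=W^{\nu,\infty}(-\rho,\rho)$ otherwise. Use the norm $\max_{j\le\nu}\eta^j\|p^{(j)}\|_\infty$, where $0<\eta\le1$.

The derivative $(Kp)^{(j)}(z)$ is the sum of

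$$\sum_{n\ge3}b_n(z)(nz^{n-1})^jp^{(j)}(z^n)$$

and of terms involving lower derivatives of $p$ at the points $z^n$. All coefficients are uniformly summable in $n$, by Theorem 1 and Cauchy's estimates. Thus $K$ is bounded from $X_{\rho^3}$ to $X_\rho$.

For $|z|\le\delta$ and $n\ge3$ we have $|nz^{n-1}|\le1$. So the norm of $K$ on $X_\delta$ is at most $\frac12+C\eta$, which is at most $\frac34$ for small $\eta$. Choose $k$ with $r^{3^k}\le\delta$. Then

$$\|K^{k+j}p\|_{X_r}\le C\|K^jp\|_{X_\delta}\le C(3/4)^j\|p\|_{X_r}.$$

The series $\sum_j(-K)^j$ therefore converges and inverts $I+K$. Since $T_B$ maps the polynomials of degree at most $N$ onto $V_N$, we obtain (6). Density follows from the Weierstrass theorem. ∎

Through (6), the classical theorems of Jackson and Bernstein [5, Chapter 7] pass to the frozen network.

**Theorem 3.** *Let $0<B<B_h$ and $N\ge1$.*

*(i) For each integer $\nu\ge1$, we have $e_N(f)\le CN^{-\nu}\|f\|_{W^{\nu,\infty}}$, where $C=C(h,B,\nu)$.*

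*(ii) If $f$ extends holomorphically to a complex neighborhood $U$ of $[-B,B]$, then $e_N(f)\le Ce^{-cN}\sup_U|f|$, where $c,C$ depend only on $h,B,U$. Conversely, if $e_N(f)$ decays exponentially, then $f$ is analytic on $[-B,B]$.*

*Proof.* Part (i) follows from Theorem 2 and Jackson's inequality $E_N(p)\le CN^{-\nu}\|p\|_{W^{\nu,\infty}}$.

For (ii), the function $p=T_B^{-1}f$ satisfies

$$p=(f\circ\lambda^{-1})/c_1-Kp. \tag{8}$$

By (7), the series defining $p$ converges uniformly on a small complex disc about $0$.

Suppose that $p$ is bounded and holomorphic on a neighborhood $U'$ of $[-\rho^3,\rho^3]$, where $\rho\le r$. All the maps $z\mapsto z^n$, $n\ge3$, send a sufficiently thin neighborhood of $[-\rho,\rho]$ into $U'$. This holds for large $n$ because $\rho<1$, and for the remaining $n$ by continuity. Then (8) extends $p$ to such a neighborhood.

After finitely many steps, $p$ is holomorphic and bounded by $C\sup_U|f|$ on a neighborhood of $[-r,r]$ that does not depend on $f$. Bernstein's theorem gives $E_N(p)\le Ce^{-cN}\sup_U|f|$.

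Conversely, exponential decay of $e_N(f)$ implies that of $E_N(p)$, by (6). Bernstein's converse theorem makes $p$ analytic, and then $T_Bp$ is analytic by Theorem 1. ∎

Since $B_h>1$, these results apply on $[-1,1]$ for every $h$. Copies of the same cell also handle several variables.

**Corollary 1.** *Let $d,\nu\ge1$ be integers and let $\varepsilon\in(0,1)$. There are a finite set $\mathcal W\subset\{\mathbf w\in\mathbb R^d:\|\mathbf w\|_1\le1\}$ and an integer $N$, with $|\mathcal W|(N+1)=\mathcal O(\varepsilon^{-d/\nu})$, such that every $f$ in the unit ball of $W^{\nu,\infty}([-1,1]^d)$ is uniformly within $\varepsilon$ of*

$$\operatorname{span}\{P_m(\mathbf w\cdot\mathbf x):\mathbf w\in\mathcal W,\ 0\le m\le N\}.$$

*Proof.* The multivariate Jackson theorem [14, Chapter 5] gives a polynomial $Q$ of total degree at most $q$ with $\|f-Q\|_\infty\le Cq^{-\nu}$. Expanding in Chebyshev polynomials shows that the absolute values of its monomial coefficients sum to at most $C^q$.

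Let $\mathcal W$ consist of the vectors $(1,t_2,\dots,t_d)/d$ with $t_i\in\{0,1/q,\dots,1\}$. For a multi-index with $|\boldsymbol\alpha|=k\le q$, the coefficient of $t_2^{\alpha_2}\cdots t_d^{\alpha_d}$ in $(\mathbf w\cdot\mathbf x)^k$ is $d^{-k}\binom k{\boldsymbol\alpha}\mathbf x^{\boldsymbol\alpha}$. We recover it by Lagrange interpolation in each $t_i$. The coefficients of the $j$-th Lagrange polynomial have absolute sum at most $(2q)^q/(j!(q-j)!)\le(4e)^q$. Hence

$$Q(\mathbf x)=\sum_{\mathbf w\in\mathcal W}\sum_{k\le q}\gamma_{\mathbf w,k}(\mathbf w\cdot\mathbf x)^k,\qquad\sum|\gamma_{\mathbf w,k}|\le C^q.$$

By Theorem 3(ii) with $B=1$ and $U=\{|t|<2\}$, each $t^k$ is within $C2^qe^{-cN}$ of $V_N$. If $N$ is a large constant multiple of $q$, replacing all the powers costs at most $e^{-q}$. It remains to take $q\asymp\varepsilon^{-1/\nu}$. ∎

**Remark 1.** Every linear space of dimension $J$ has worst-case uniform error at least $cJ^{-\nu/d}$ on this unit ball [12]. The rates of Theorem 3(i) and Corollary 1 are therefore optimal among all families of features chosen independently of the target.

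### 3.4 Loss of universality at the threshold

Exact monomials span a dense subspace on every compact interval. The next theorem shows that no value of $h$, however small, preserves this property.

**Theorem 4.** *For $B\ge B_h$, the closure $\overline V$ has infinite codimension in $C([-B,B])$. Moreover,*

$$\sum_{k\ge1:\ x^k\in\overline V}\frac1k<\infty.$$

The proof rests on two propositions. From now on we parametrize $x\in(0,B_h)$ by $\lambda(x)=e^{-\tau}$ with $\tau>0$. We write $x(\tau)$, $c_n(\tau)$, $b_n(\tau)$, and $\ell(\tau)=\ln(1/\tau)$. The threshold corresponds to $\tau\to0$. Define

$$\frac t{\sqrt{1-t^2}}=\sum_na_nt^n,\qquad a_{2j+1}=4^{-j}\binom{2j}j,\qquad D(s)=\sum_na_nn^{-s}.$$

**Proposition 1.** *For all sufficiently small $\tau>0$,*

$$c_1(\tau)\asymp\tau^{1/2},\qquad\sup_n|b_n(\tau)-a_n|\le C\tau^{1/2}\ell(\tau).$$

*Proof.* Let $z=e^{-\tau}$ and $x=x(\tau)$. By (3), $P_{m+1}^{-2}\ge P_m^{-2}+c$, so $P_m^2\le(1+cm)^{-1}$.

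For complex $t$ with $0<|t|\le1$, put $y_m=\Psi_x(z^mt)$. Since the $c_n$ are nonnegative,

$$|y_m|\le\Psi_x(z^m)=P_m(x)\le(1+cm)^{-1/2}.$$

In particular (5) holds on the closed unit disc, by analytic continuation. No $y_m$ vanishes, since otherwise (5) would produce zeros of $\Psi_x$ accumulating at $0$. From (2) and (5),

$$z^2y_{m+1}^{-2}=y_m^{-2}+\kappa(x)+\mathcal O\Bigl(\frac1{m+1}\Bigr).$$

Multiply by $z^{2m}$ and sum over $m$. Since $z^{-m}y_m\to c_1t$, we obtain, uniformly in $t$,

$$\frac1{c_1^2t^2}=\frac1{\Psi_x(t)^2}+\frac{\kappa(x)}{1-z^2}+\mathcal O(\ell(\tau)). \tag{9}$$

Taking $t=1$ gives $c_1^{-2}\asymp1/\tau$.

Let $H(w)=\sum_{j\ge0}b_{2j+1}w^j$, so that $H(t^2)=\Psi_x(t)/(c_1t)$. Subtract the case $t=1$ from (9) and multiply by $c_1^2t^2$. With $\epsilon=C\tau\ell(\tau)$, this gives

$$|H(w)^{-2}-(1-w)|\le\epsilon\qquad(|w|\le1).$$

We also have $|H(w)|\le\sum_nb_n=1/c_1\le C\tau^{-1/2}$.

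For small $\tau$, the set $\{|w|\le1,\ |1-w|\ge2\epsilon\}$ is connected and contains $0$, where $H=1$. This fixes the branch of the square root, and on that set

$$|H(w)-(1-w)^{-1/2}|\le C\epsilon|1-w|^{-3/2}.$$

The remaining arc of the unit circle has length $\mathcal O(\epsilon)$. Therefore

$$\int_{|w|=1}|H(w)-(1-w)^{-1/2}|\,|dw|\le C\bigl(\epsilon^{1/2}+\epsilon\tau^{-1/2}\bigr)\le C\tau^{1/2}\ell(\tau).$$

Both functions belong to the Hardy space $H^1$, so this integral bounds every Taylor coefficient of their difference. ∎

**Proposition 2.** *We have $a_n\asymp n^{-1/2}$ and $D(1)=\pi/2$. The function $D$ has infinitely many zeros in $\operatorname{Re}s>\frac12$, and the supremum $\sigma_*$ of their real parts satisfies*

$$\tfrac12<\sigma_*<1.$$

*The coefficients of $1/D(s)=\sum_n\tilde a_nn^{-s}$ satisfy $\sum_n|\tilde a_n|n^{-\sigma}<\infty$ for every $\sigma>\sigma_*$.*

This proposition is proved in Appendix A. We now attach to each zero of $D$ a linear relation satisfied by all the states.

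*Proof of Theorem 4.* For $\psi\in L^1(0,\infty)$, put $\phi(\tau)=\tau c_1(\tau)\psi(\tau)$ and

$$(\mathcal L\phi)(\tau)=\sum_{n\ge3}b_n(\tau/n)\,\phi(\tau/n).$$

Insert (4) and replace $\tau$ by $\tau/n$ in the $n$-th term. This gives

$$\int_0^\infty P_m(x(\tau))\psi(\tau)\,d\tau=\int_0^\infty e^{-m\tau}(\phi+\mathcal L\phi)(\tau)\,\frac{d\tau}\tau\qquad(m\ge0). \tag{10}$$

Since $c_n\ge0$ and $\sum_nc_n=1$, Fubini's theorem applies and $(\phi+\mathcal L\phi)/\tau$ is integrable.

By Propositions 1 and 2, we can fix $\tau_0>0$ so small that

$$\sum_{n\ge3}\frac1n\sup_{\tau\le\tau_0}b_n(\tau/n)\le\frac\pi2-1+C\tau_0^{1/2}\ell(\tau_0)<1. \tag{11}$$

Then $\mathcal L$ is a strict contraction on the space of Borel functions on $(0,\tau_0]$ with finite norm $\sup|\phi(\tau)|/\tau$.

Let $s$ be a zero of $D$ with $\sigma=\operatorname{Re}s\in(\frac12,1)$. By Proposition 1,

$$(I+\mathcal L)\tau^s=\tau^s\sum_n\bigl(b_n(\tau/n)-a_n\bigr)n^{-s}=\mathcal O\bigl(\tau^{\sigma+1/2}\ell(\tau)\bigr)=\mathcal O(\tau).$$

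Here the sum is controlled by $\sum_nn^{-\sigma-1/2}(1+\ln n)<\infty$. The contraction property lets us correct this error, giving a function

$$\phi_s(\tau)=\tau^s+\mathcal O(\tau),\qquad\phi_s+\mathcal L\phi_s=0\quad\text{on }(0,\tau_0].$$

Extend $\phi_s$ by zero beyond $\tau_0$. The function $\psi_s=\phi_s/(\tau c_1)=\mathcal O(\tau^{\sigma-3/2})$ is integrable, because $\sigma>\frac12$.

Let $B'=x(\tau_0)<B_h$. For $\psi=\psi_s$, the integrand on the right of (10) vanishes when $\tau\le\tau_0$. The right side thus equals $\int z^m\,d\mu_s(z)$ for a finite complex measure $\mu_s$ on $[0,\lambda(B')]$. By Theorem 2,

$$\Lambda_s(f)=\int_0^{\tau_0}f(x(\tau))\psi_s(\tau)\,d\tau-\int T_{B'}^{-1}\bigl(f|_{[-B',B']}\bigr)\,d\mu_s$$

is a bounded functional on $C([-B,B])$. It vanishes on every $P_m$, since $T_{B'}^{-1}P_m=z^m$.

These functionals are linearly independent. Indeed, suppose that a finite combination $\sum\gamma_s\Lambda_s$ vanishes. Testing it on functions supported in $(B',B_h)$ gives $\sum\gamma_s\phi_s=0$ almost everywhere, so $\sum\gamma_s\tau^s=\mathcal O(\tau)$. All exponents have real part less than $1$, and a nonzero trigonometric sum in $\ln\tau$ cannot tend to zero. Considering the smallest real part that occurs shows that all $\gamma_s$ vanish. Taking real and imaginary parts, we conclude that $\overline V$ has infinite codimension.

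Finally, the series $\sum_j(-K)^j$ shows that $T_{B'}^{-1}f$ on $[0,\lambda(B')]$ depends only on $f|_{[0,B']}$. So $\Lambda_s$ is a nonzero functional on $C([0,B_h])$ that annihilates $1$ and every $x^k\in\overline V$. By Müntz's theorem [5, Chapter 11], these functions would span a dense subspace if the sum of the $1/k$ diverged. Hence that sum is finite. ∎

The readout in [3, Remark 2] is fitted by least squares. For that criterion, the critical interval is still admissible.

**Theorem 5.** *The space $V$ is dense in $L^2(-B_h,B_h)$.*

*Proof.* Let $f$ be orthogonal to $V$. On $(0,B_h)$, the function $f_+(x)=f(x)+f(-x)$ is orthogonal to the states of even index. Likewise $f_-(x)=f(x)-f(-x)$ is orthogonal to those of odd index.

Apply (10) to $\psi(\tau)=f_\pm(x(\tau))|x'(\tau)|$, which belongs to $L^1\cap L^2$. The Weierstrass theorem in the variable $e^{-2\tau}$ gives $\phi+\mathcal L\phi=0$ almost everywhere.

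Since $c_1\asymp\tau^{1/2}$, the function $\phi$ belongs to $L^2((0,\tau_0),\tau^{-3}d\tau)$. On this space the dilation $\phi\mapsto\phi(\cdot/n)$ has norm at most $1/n$. So $\mathcal L$ is a strict contraction by (11), and $\phi=0$ on $(0,\tau_0)$. The equation $\phi=-\mathcal L\phi$ then gives $\phi=0$ on $(0,3\tau_0)$, on $(0,9\tau_0)$, and so on. Thus $f=0$. ∎

Beyond the threshold, the states converge to a new fixed point. This produces an explicit obstruction.

**Theorem 6.** *For $B>B_h$, the function $f(x)=\max(x-B_h,0)$ does not belong to the closure of $V$ in $C([-B,B])$.*

*Proof.* Take $x>B_h$ close enough to $B_h$ that $x<\min(B,u_0/h)$ and $M(x,1)<1$. Now $z=\lambda(x)>1$.

By Lemma 1 and Pringsheim's theorem, the Taylor series of $G_x$ converges beyond $F_x(1)$. All derivatives of $G_x$ are therefore nonnegative on $[0,F_x(1)]$, and $G_x$ is not linear by (3). Hence $M(x,\cdot)$ is increasing and strictly concave on $[0,1]$.

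It follows that $M(x,\cdot)$ has a unique fixed point $y_*(x)$ in $(0,1)$. This point has slope $\rho\in(0,1)$ and attracts the orbit of $1$. Since $F_x(y_*)=y_*/z$, inequality (3) gives

$$y_*(x)\asymp\sqrt{z^2-1}\asymp\sqrt{x-B_h}.$$

We repeat the construction of Theorem 1 at $y_*$, using $\varphi(y)=\lim\rho^{-m}(y_m-y_*)$. It gives an increasing analytic function $\Phi$ on $[0,1]$ with

$$\Phi(0)=y_*,\qquad\Phi(1)=1,\qquad\Phi(t)=G_x(\Phi(\rho t)/z).$$

The map $w\mapsto G_x(w/z)$ has nonnegative Taylor coefficients at $y_*$. The same coefficient induction and Pringsheim's theorem give

$$P_m(x)=\Phi(\rho^m)=y_*(x)+\sum_{j\ge1}d_j\rho^{jm},\qquad d_j\ge0,\quad\sum_jd_j\le1.$$

Suppose that $\sum_m\gamma_{i,m}P_m\to f$ uniformly as $i\to\infty$, and let $p_i(t)=\sum_m\gamma_{i,m}t^m$. Since $f$ vanishes on $[-B_h,B_h]$, Theorem 2 shows that $p_i\to0$ locally uniformly on $(-1,1)$. Hence

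$$f(x)=\lim_i\Bigl(y_*(x)p_i(1)+\sum_jd_j\,p_i(\rho^j)\Bigr)=y_*(x)\lim_ip_i(1).$$

So $x-B_h$ is a constant multiple of $y_*(x)$ just to the right of $B_h$. This contradicts $y_*(x)\asymp\sqrt{x-B_h}$. ∎

### 3.5 The critical exponent

Since $\|T_B\|=1$, the number $\|T_B^{-1}\|$ is the condition number of the correspondence $z^m\mapsto P_m$. It is also the ratio between the two bounds in (6). Its growth at the threshold is set by the rightmost zeros of $D$.

**Theorem 7.** *For every $h\in(0,1]$,*

$$\|T_B^{-1}\|=(B_h-B)^{-\sigma_*+o(1)}\qquad\text{as }B\uparrow B_h.$$

*Proof.* Let $\delta=-\ln\lambda(B)$, so that $\delta\asymp B_h-B$. For $\sigma\in(\frac12,1)$ and $\tau\le\tau_0$, we have

$$\Delta_\sigma(\tau):=\sum_n|b_n(\tau)-a_n|\,n^{-\sigma}\le C_\sigma\,\tau^{\sigma-1/2}\ell(\tau). \tag{12}$$

To see this, use Proposition 1 for $n\le1/\tau$. For $n>1/\tau$, use $\sum_nb_n\le C\tau^{-1/2}$ and $a_n\le Cn^{-1/2}$.

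*Lower bound.* Let $s$ be a zero of $D$ with real part $\sigma>\frac12$. Take $p(z)=(\ln(1/|z|))^{-s}$, with $p(0)=0$. This function is continuous, and its norm on $[-\lambda(B),\lambda(B)]$ is $\delta^{-\sigma}$. For $\delta\le\tau\le\tau_0$, the identity $D(s)=0$ gives

$$|T_Bp(x(\tau))|\le c_1(\tau)\,\tau^{-\sigma}\Delta_\sigma(\tau)\le C\ell(\delta).$$

For $\tau\ge\tau_0$ we have $|T_Bp|\le\tau_0^{-\sigma}$, and $T_Bp$ is even. Passing to real and imaginary parts, we get $\|T_B^{-1}\|\ge c\,\delta^{-\sigma}/\ell(\delta)$. Here $\sigma$ can be taken arbitrarily close to $\sigma_*$.

*Upper bound.* Fix $\sigma\in(\sigma_*,1)$ and let $A_\sigma=\sum_n|\tilde a_n|n^{-\sigma}$. By (12), choose $\tau_1\le\tau_0$ such that $A_\sigma\Delta_\sigma\le\frac12$ on $(0,\tau_1]$. Assume $\delta<\tau_1$.

Let $\|f\|_\infty\le1$ and $p=T_B^{-1}f$. We bound $p(z)$ for $z>0$, regarded as a function of $\tau\ge\delta$. Negative $z$ are treated in the same way. Theorem 2 on the fixed interval $[-x(\tau_1),x(\tau_1)]$ gives $|p|\le C$ for $\tau\ge\tau_1$.

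Put $p_1=p\,\mathbf 1_{[\delta,\tau_1)}$ and $Z=\sup\tau^\sigma|p_1(\tau)|<\infty$. Since $T_Bp=f$ and $\sum_nc_n=1$,

$$\Bigl|\sum_nb_n(\tau)p_1(n\tau)\Bigr|\le\frac C{c_1(\tau)}\le C\tau^{-\sigma}\qquad(\delta\le\tau<\tau_1).$$

Consequently $q(\tau)=\sum_na_np_1(n\tau)$ satisfies $\tau^\sigma|q(\tau)|\le C+Z/(2A_\sigma)$ on $[\delta,\tau_1)$, and it vanishes for $\tau\ge\tau_1$.

Dirichlet inversion, in which all sums are finite, gives $p_1(\tau)=\sum_n\tilde a_nq(n\tau)$. Therefore $Z\le CA_\sigma+Z/2$. It follows that $\|p\|_\infty\le C\delta^{-\sigma}$, with $C$ independent of $B$. Letting $\sigma\downarrow\sigma_*$ completes the proof. ∎

## 4 Discussions

**Scale parameter $h$.** On $[-1,1]$, every $h\le1$ gives the optimal Sobolev rates. This includes $h=1$, for which all weights of the cell are $\pm1$ or $\pm\frac12$. Reducing $h$ improves each multiplication but shortens the interval of universality. The threshold falls from $B_1\approx1.278$, the solution of $B=1+e^{-B}$, towards $1$. For the values $\beta=0.27$ and $k=3$ used in [3], it is about $1.000065$.

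**Readout.** The target enters only through the $N+1$ coefficients attached to the states. This differs from [1, 17], where it is encoded in the weights of the network being iterated. Our coefficients are those of an approximating polynomial for $T_B^{-1}f$. As with exact monomials, they may grow exponentially with $N$, and all our statements concern exact arithmetic.

**Remaining questions.** We treated the shift $a=0$, for which the positivity in Lemma 1 is available. We have not determined what happens for other shifts, whether $V$ is dense in $L^2$ beyond the threshold, or the numerical value of $\sigma_*$.

## 5 Conclusion

One frozen cell of four SiLU neurons is universal on $[-B,B]$ exactly when $B<B_h$. In this range its multiplication error acts on polynomials as an invertible averaging operator, so a linear readout compensates for it at the optimal Sobolev rates. At $B_h$ the inverse operator blows up with exponent $\sigma_*$, and the zeros of $D$ produce infinitely many linear constraints that no readout can remove.

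## Appendix A The zeros of $D$

We prove Proposition 2.

**Coefficients.** From $a_{n+2}/a_n=n/(n+1)$ we get

$$\frac{(n+2)a_{n+2}^2}{na_n^2}=1-\frac1{(n+1)^2}.$$

Hence $\sqrt n\,a_n=A+r_n$, where $A>0$ and $0<r_n=\mathcal O(1/n)$. So $D$ converges absolutely for $\operatorname{Re}s>\frac12$. Also

$$D(1)=\int_0^1\frac{dt}{\sqrt{1-t^2}}=\frac\pi2<2.$$

Thus $D(\sigma_1)<2$ for some $\sigma_1<1$, and $|D(s)|\ge2-D(\sigma_1)>0$ whenever $\operatorname{Re}s\ge\sigma_1$.

**Twists.** Let $\chi$ be a completely multiplicative function of modulus one on the odd integers, and set $D_\chi(s)=\sum_n\chi(n)a_nn^{-s}$. The logarithms of the primes are linearly independent over $\mathbb Q$. Kronecker's theorem [6, Chapter 23] therefore gives $t_j\to\infty$ such that $p^{-it_j}\to\chi(p)$ for every odd prime $p$.

Then $D(s+it_j)\to D_\chi(s)$ locally uniformly in $\operatorname{Re}s>\frac12$, and $D_\chi\not\equiv0$. Hurwitz's theorem gives:

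$(*)$ *If $D_\chi(s_0)=0$ and $\operatorname{Re}s_0>\frac12$, then $D$ has an infinite sequence of distinct zeros whose real parts tend to $\operatorname{Re}s_0$.*

**A twist with a zero.** Let $\varrho=\sum_nr_n/n>0$, and choose $Y\ge3$ such that $2\sum_{n>Y}r_n/n\le\varrho/10$. For $|\omega|=1$, set $\chi(p)=1$ if $p\le Y$ and $\chi(p)=\omega$ if $p>Y$. Then

$$D_\chi(s)=A\prod_{p\ge3}\bigl(1-\chi(p)p^{-s-1/2}\bigr)^{-1}+\sum_n\chi(n)r_nn^{-s-1/2}. \tag{13}$$

Because the Riemann zeta function has a simple pole at $1$, the difference $\sum_pp^{-s-1/2}-\ln\frac1{s-1/2}$ extends holomorphically to $s=\frac12$. For $s$ near $\frac12$ with $\operatorname{Re}s>\frac12$, the product in (13) therefore equals

$$\exp\Bigl(\omega\ln\frac1{s-1/2}+U(s,\omega)\Bigr),$$

where $U$ is jointly continuous up to $s=\frac12$.

For a large integer $k$ and $|\zeta|\le1$, choose

$$w_k=\ln(\varrho/A)-U(\tfrac12,i)+(2k+1)\pi i,\qquad\omega=\frac{w_k}{|w_k|},\qquad s=\frac12+\exp\Bigl(-|w_k|-\frac\zeta\omega\Bigr).$$

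Then $\operatorname{Re}s>\frac12$, because $|\zeta/\omega|<\pi/2$, and $\omega\ln\frac1{s-1/2}=w_k+\zeta$.

As $k\to\infty$ we have $\omega\to i$ and $s\to\frac12$, uniformly in $\zeta$. So the first term of (13) tends to $-\varrho e^\zeta$, while the second stays within $\varrho/10+o(1)$ of $\varrho$. Thus

$$|D_\chi(s)-\varrho(1-e^\zeta)|\le\varrho/10+o(1).$$

On $|\zeta|=1$ we have $|1-e^\zeta|\ge3-e>\frac14$. For large $k$, Rouché's theorem gives a zero of $D_\chi$ with real part greater than $\frac12$. By $(*)$, $D$ has infinitely many zeros in that half-plane, and $\frac12<\sigma_*\le\sigma_1<1$.

**The reciprocal series.** Let $\sigma>\sigma_*$. We claim that $|D|$ is bounded away from zero on $\operatorname{Re}s\ge\sigma$. Otherwise $D(s_j)\to0$ along a sequence with $\sigma\le\operatorname{Re}s_j\le\sigma_1$. Along a subsequence, $\operatorname{Re}s_j\to\sigma'\ge\sigma$, and $p^{-i\operatorname{Im}s_j}$ converges to some $\chi(p)$ for each odd prime $p$. Then $D_\chi(\sigma')=0$, and $(*)$ contradicts the definition of $\sigma_*$.

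The theorem of Hewitt and Williamson [8] states that if a Dirichlet series has absolutely summable coefficients and is bounded away from zero on $\operatorname{Re}s\ge0$, then its reciprocal is a Dirichlet series with absolutely summable coefficients. Applied to $D(s+\sigma)$, it gives $\sum_n|\tilde a_n|n^{-\sigma}<\infty$. ∎
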